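# How much symmetry forces a coupon collector to be slow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a transitive permutation group on an $n$-set $V$, and cover $V$ by independent random $k$-sets with a $G$-invariant law. The collector is *slow* if it needs the first-moment time $\log n/(-\log(1-k/n))$. We ask which groups force this.

Suppose that $k/n$ is bounded away from $1$, that the coarsest proper block system of $G$ has $b\to\infty$ blocks, and that $G$ has rank at most $(\log b)^{1/50}$. We show that, to first order, no invariant collector beats one that collects these blocks. In particular, primitive groups of rank at most $(\log n)^{1/50}$ force slow coverage, whereas some primitive groups of rank $O(\log n)$ do not.

For arbitrary rank and $k\le n^{1-\delta}$, we show that faster coverage forces an approximate block system. It follows that, for such $k$, primitive affine groups over a fixed prime field force slow coverage. Primitive actions of simple groups of Lie type of bounded Lie rank force it for all $k=o(n)$.

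## 1. Introduction

Falgas-Ravry, Larsson and Markström [FLM] studied how the structure of a random coupon $X\subseteq V$ affects the time needed to cover $V$ by independent copies of $X$. They showed that a uniformly random $k$-set, with $k/n$ bounded away from $1$, is as slow as the union bound permits. A coupon that is only transitive can be faster. They identified two mechanisms for this, winning a lottery and collecting a smaller set, and asked whether there are others.

We put the question to the symmetry group instead of the coupon. *Given a transitive group $G$, does it carry any fast collector, and how fast can such a collector be?* If all coupons have the same size there is no lottery. A smaller set can be collected whenever $G$ preserves a partition into large blocks. We show that for several broad classes of groups this is the only source of speed.

Section 2 contains preliminaries. The main theorems are stated in Section 3.1 and proved in Sections 3.2–3.4. Section 4 gives a partial converse, Section 5 treats specific families of groups, and Section 6 records what remains open.

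### 1.1 Definitions

Throughout, $G$ is a transitive permutation group on an $n$-set $V$. The coupon $X$ is a random $k$-subset of $V$, with $1\le k<n$, whose law is $G$-invariant. For instance, $X=gS$ with $S$ fixed and $g\in G$ uniform. Put
$$c=k/n,\qquad m=n/k,\qquad h=-\log(1-c).$$
Given independent copies $X_1,X_2,\dots$ of $X$, let $U_t=V\setminus\bigcup_{i\le t}X_i$ and $T=\min\{t:U_t=\emptyset\}$.

Asymptotics refer to sequences with $n\to\infty$, and *whp* means with probability tending to $1$. We always assume that $c$ is bounded away from $1$. Since $\mathbb E|U_t|=ne^{-th}$, whp $T\le(1+o(1))\log n/h$. The collector is *slow* if whp $T=(1+o(1))\log n/h$. It is *fast* if whp $T\le s\log n/h$ for some fixed $s<1$.

We use three parameters of $G$.

- The *rank* $r$ is the number of orbits of $G$ on $V\times V$.
- The *block number* $b$ is the least number of parts in a $G$-invariant partition of $V$ with at least two parts. Thus $G$ is primitive exactly when $b=n$.
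- $D$ is the least dimension of a non-zero $G$-invariant subspace of $\mathbb R^V$ orthogonal to the constants.

In a $G$-invariant graph on $V$, we write $B_j(x)$ for the ball of radius $j$ about $x$. Its size $|B_j|$ does not depend on $x$.

### 1.2 Some examples

**Example 1.1 (Collecting blocks).** Take an invariant partition into $b$ blocks, and let $X$ be the union of $cb$ uniformly chosen blocks. If $b\to\infty$, a union bound over blocks gives $T\le(1+o(1))\log b/h$ whp.

**Example 1.2 (Primitivity is not enough).** Let $a\ge2$, $V=(\mathbb F_2^a)^d$ and $G=\mathrm{AGL}_a(2)\wr S_d$. This is a primitive affine group of rank $d+1=O(\log n)$. Let $X=\{x:x_i=z\}$, with $i$ and $z$ uniform.

Fix $a$ and $\gamma>0$. After $\lceil\gamma d\rceil$ coupons, the number of coordinates that have received all $2^a$ values has mean $\Theta(d)$. It is concentrated, by bounded differences. Hence whp $T=o(d)$, and the collector is fast. It remains fast if $a\to\infty$ slowly enough, in which case $k=o(n)$.

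**Example 1.3 (Second moments are not enough).** Let $V=[N]^2$ with $N$ even, and let $G=S_N\wr S_2$, which is primitive of rank $3$. Toss a fair coin, and let $X$ consist of half the rows or half the columns, chosen at random. Pairs in a common line contribute $n^{-1/2}(3/2+o(1))^t$ to $\mathbb E|U_t|^2/(\mathbb E|U_t|)^2$. This diverges at $t=0.9\log n/h$, although the collector is slow by Corollary 3.2 below.

### 1.3 Previous work

The criteria for slow coverage in [FLM] assume exchangeability, very small coupons, or bounds on the pairwise intensities $\mathbb P(x,y\in X)$. Berend and Sher [BS] and Zderzhikov and Shabanov [ZS] compare distributions on $k$-sets with no symmetry prescribed. We know of no earlier work on the fastest collector carried by a given group.

Our first proof uses the planted model; see Achlioptas and Coja-Oghlan [AC] and Perkins and Xu [PX]. The closest work in method is that of Niles-Weed and Zadik [NZ], who relate the growth of information to estimation error in noiseless channels, as we do in Lemma 2.2. Their sufficient condition for an "all-or-nothing" transition is an inequality on the distribution of overlaps. We need no such inequality. The idea that symmetry alone can make a counting bound tight is familiar from Kudekar et al. [KKM+]. Concentrating overlaps by Gaussian side information is a standard technique; see [Ba, El].

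Our second proof uses the sampling method of Croot and Sisask [CS], with high moments as in Sanders [Sa].

## 2. Preliminaries: correlations and planting

### 2.1 Correlations

In the Euclidean space $L^2(\text{law of }X)$, define
$$v_x=\frac{\mathbf 1[x\in X]-c}{\sqrt{c(1-c)}},\qquad \sigma(x,y)=\langle v_x,v_y\rangle .$$
These are unit vectors with sum zero. The group acts orthogonally, with $gv_x=v_{gx}$. Hence $\sigma$ takes at most $r$ values. Moreover,
$$\mathbb P(x,y\in U_t)=(1-c)^{2t}\Big(1+\frac{c\,\sigma(x,y)}{1-c}\Big)^t. \tag{1}$$
An expectation of a function of $\sigma$ with no arguments displayed is over independent uniform $x,y\in V$.

**Lemma 2.1.** *We have $\mathbb E\sigma^2\le\min\{c/(1-c),\,1/D\}$ and $D+1\ge b^{1/r}$.*

*Proof.* The first bound holds because $\mathbb E\sigma=0$ and $-c/(1-c)\le\sigma\le1$.

The matrix $(\sigma(x,y))$ is positive semidefinite, has trace $n$, kills constants and commutes with $G$. Each non-zero eigenvalue therefore has multiplicity at least $D$ and is at most $n/D$. So $\sum_{x,y}\sigma(x,y)^2\le n^2/D$.

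For the last bound we use the polynomial argument of [DGS]. Project the standard basis of $\mathbb R^V$ onto an invariant subspace attaining $D$, obtaining vectors $p_x$. They have equal non-zero length and sum to zero. The fibres of $x\mapsto p_x$ form an invariant partition, so there are at least $b$ distinct vectors.

Inner products between distinct vectors take at most $r-1$ values $\alpha$, each less than $\|p_x\|^2$. The polynomials $\prod_\alpha(\langle p_x,\cdot\rangle-\alpha)$, one for each distinct vector, are thus linearly independent. They have degree at most $r-1$ in $D$ variables, so $b\le(D+1)^r$. ∎

### 2.2 The planted model

Choose $\xi\in V$ uniformly. Given $\xi$, draw independent coupons conditioned to avoid $\xi$. Write $\mathbb P^*$ and $\mathbb E^*$ for this model, and put $\mu_t=n(1-c)^t$. For any function $F$,
$$\mathbb E\sum_{x\in U_t}F(x,X_1,\dots,X_t)=\mu_t\,\mathbb E^*F(\xi,X_1,\dots,X_t). \tag{2}$$
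The planted coupons have density $M_t=|U_t|/\mu_t$ with respect to the original ones. Given the coupons, $\xi$ is uniform on $U_t$. Hence the mutual information satisfies
$$I(\xi;X_1,\dots,X_t)=th-\Delta_t,\qquad\text{where }\Delta_t=\mathbb E^*\log M_t\ge0. \tag{3}$$

The *overlap* of a collection of observations $\mathcal D$ is
$$Q(\mathcal D)=\mathbb E^*\big\|\mathbb E^*[v_\xi\mid\mathcal D]\big\|^2\in[0,1].$$
Adding observations increases $Q$ by the mean square change in the posterior mean.

**Lemma 2.2.** *Suppose $c\le1-\delta$. Let $X'$ be a planted coupon that is independent of $\mathcal D$ given $\xi$. Then*
$$h\big(1-Q(\mathcal D)/\delta\big)\le I(\xi;X'\mid\mathcal D)\le h\big(1-\delta Q(\mathcal D)/2\big).$$

*Proof.* Let $\pi$ be the posterior law of $\xi$ given $\mathcal D$, and let $u=\sum_y\pi(y)v_y$. Given $\mathcal D$, the density of $X'$ relative to the law of $X$ is
$$z(S)=\frac{1-\pi(S)}{1-c}\in[0,1/\delta].$$
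For an unconditioned coupon $S$, this has mean $1$ and variance $\frac c{1-c}\|u\|^2$.

The conditional information is $h-\mathbb E^*\mathbb E_S[z\log z-z+1]$. On $[0,1/\delta]$ we have $\frac\delta2(z-1)^2\le z\log z-z+1\le(z-1)^2$. The lemma follows since $h\le c/(1-c)\le h/\delta$. ∎

A *Gaussian observation of strength $\lambda$* is $\sqrt\lambda\,v_\xi+N$, with $N$ an independent standard Gaussian vector. Independent Gaussian observations are equivalent to a single one whose strength is the sum of theirs.

We use two known identities [GSV, PP], valid for any prior on $\xi$. If $I(\lambda)$ is the information carried by an observation of strength $\lambda$, and $C_\lambda$ is the resulting posterior covariance matrix of $v_\xi$, then
$$I'(\lambda)=\tfrac12\,\mathbb E\operatorname{tr}C_\lambda,\qquad \frac{d}{d\lambda}\,\mathbb E\operatorname{tr}C_\lambda=-\mathbb E\|C_\lambda\|_{\mathrm{HS}}^2. \tag{4}$$
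Here $\operatorname{tr}C_\lambda=1-\|u\|^2$, where $u$ is the posterior mean. In particular $I(\lambda)\le\lambda/2$.

## 3. Slow coverage

### 3.1 Results

Our first theorem identifies the fastest collector for groups of small rank.

**Theorem 3.1.** *Fix $\delta>0$. Suppose that $b\to\infty$, $r\le(\log b)^{1/50}$ and $k\le(1-\delta)n$. Then every $G$-invariant $k$-uniform collector satisfies whp*
$$T\ge(1-o(1))\frac{\log b}{-\log(1-k/n)}.$$

By Example 1.1, the bound is attained whenever $k$ is a multiple of $n/b$.

**Corollary 3.2.** *If $G$ is primitive of rank at most $(\log n)^{1/50}$ and $k/n$ is bounded away from $1$, then every $G$-invariant $k$-uniform collector is slow.*

Example 1.2 shows that this fails at rank $O(\log n)$. The amount of symmetry needed is therefore determined up to the power of the logarithm.

Our second theorem makes no assumption on the rank. A partition into large blocks defines an invariant graph of large degree whose balls stop growing after one step. We show that faster coverage produces an approximate version of such a graph.

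**Theorem 3.3.** *Fix $\delta>0$ and $s\in(0,1)$. Suppose that $m\to\infty$ and $\max\{m,D\}\ge n^\delta$. If $\mathbb P(T\le sm\log n)$ is bounded away from $0$, then there are a $G$-invariant graph on $V$ and a radius $R\to\infty$ such that*
$$|B_1|\ge n^{1-s-o(1)}\qquad\text{and}\qquad|B_R|\le k\,m^{o(1)}=o(n).$$

### 3.2 Proofs: the overlap vanishes

In this subsection and the next we assume the hypotheses of Theorem 3.1. Put $\ell=\log b$ and $\tau=\ell/h$, and fix $\varepsilon\in(0,1/2)$. Implied constants may depend on $\delta$ and $\varepsilon$.

**Proposition 3.4.** *Uniformly for $t\le(1-\varepsilon)\tau$, we have $Q(X_1,\dots,X_t)=o(r^{-2})$. Consequently $\Delta_t=o(\ell/r^2)$.*

The idea is that the overlap must stay close to one of the $r$ values of $\sigma$, so it is nearly constant over some long interval of time. The posterior mean is then nearly a function of $\xi$ alone. The absence of coarse blocks forces this function to vanish.

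*Proof.* Attach to each planted coupon an independent Gaussian observation of strength $\eta=\varepsilon h/2$. Let $\mathcal D_t$ consist of the first $t$ coupons and their attached observations. Put
$$u_t=\mathbb E^*[v_\xi\mid\mathcal D_t],\quad Q_t=Q(\mathcal D_t),\quad \Lambda=\ell^{3/4},\quad \beta=r^{1/2}\ell^{-1/8}.$$

**Claim 1.** *Let $\pi$ be the posterior given $t\le\tau$ coupons and Gaussian observations of total strength $\lambda=O(\ell)$. Then $\operatorname{Var}^*\log\pi(\xi)=O(\ell)$.*

By symmetry, the law of $\log\pi(\xi)$ given $\xi$ does not depend on $\xi$. We may therefore condition on $\xi$ and apply the Efron–Stein inequality to the coupons and the Gaussian noise $N$. We have
$$\log\pi(\xi)=-\log\sum_{y\in U_t}\exp\Big(-\tfrac\lambda2\|v_y-v_\xi\|^2+\sqrt\lambda\,\langle N,v_y-v_\xi\rangle\Big).$$
This is $2\sqrt\lambda$-Lipschitz in $N$. By the Gaussian Poincaré inequality, $N$ contributes at most $4\lambda$.

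Let $\pi_i$ be the posterior with $X_i$ omitted. Omitting $X_i$ changes $\log\pi(\xi)$ by $\log(1-\pi_i(X_i))$. Given the other observations, $X_i$ has density $(1-\pi_i(S))/(1-c)$. Since $z\log^2z\le1-z$ on $[0,1]$, the mean square change is at most
$$\frac{\mathbb E^*\mathbb E_S\,\pi_i(S)}{1-c}=\frac c{1-c}\le\frac h\delta.$$
The variance is thus at most $4\lambda+th/\delta=O(\ell)$, proving the claim.

**Claim 2.** *Let $J=\lceil\Lambda/\eta\rceil$. If $t\le\tau$ and $Q_{t+J}-Q_t=O(\beta^2)$, then $Q_t$ is within $O(\beta)$ of a value of $\sigma$.*

Add to $\mathcal D_t$ a Gaussian observation of strength $\lambda\in[0,\Lambda]$. Let $\pi^\lambda$, $u^\lambda$ and $C_\lambda$ be the resulting posterior, mean and covariance. The extra observation can be simulated from the next $J$ attached observations, so
$$\mathbb E^*\|u^\lambda-u_t\|^2\le Q_{t+J}-Q_t=O(\beta^2). \tag{5}$$
Applying (4) conditionally on $\mathcal D_t$ gives
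$$\frac2\Lambda\,\mathbb E^*\big[\log\pi^\Lambda(\xi)-\log\pi^0(\xi)\mid\mathcal D_t\big]=1-\frac1\Lambda\int_0^\Lambda\mathbb E^*\big[\|u^\lambda\|^2\mid\mathcal D_t\big]\,d\lambda .$$
By Claim 1, the left side has standard deviation $O(\sqrt\ell/\Lambda)=O(\beta^2)$. By (5), the right side is within $O(\beta^2)$ of $1-\|u_t\|^2$ in $L^1$. Hence
$$\mathbb E^*\big|\|u_t\|^2-Q_t\big|=O(\beta^2). \tag{6}$$

The second identity in (4) gives some $\lambda\le\Lambda$ with $\mathbb E^*\|C_\lambda\|_{\mathrm{HS}}^2\le1/\Lambda$. Draw $y,y'$ independently from $\pi^\lambda$. Conditionally on the observations, $\sigma(y,y')$ has mean $\|u^\lambda\|^2$ and variance
$$\|C_\lambda\|_{\mathrm{HS}}^2+2\langle u^\lambda,C_\lambda u^\lambda\rangle\le3\|C_\lambda\|_{\mathrm{HS}}.$$
Together with (5) and (6), this gives
$$\mathbb E^*|\sigma(y,y')-Q_t|=O(\Lambda^{-1/4}+\beta)=O(\beta),$$
proving the claim.

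Now divide $[(1-\varepsilon)\tau,(1-\varepsilon/2)\tau]$ into $2r+1$ equal intervals. Since $J=\Theta(\tau\ell^{-1/4})$, each contains $\Omega(\ell^{1/4}/r)$ disjoint steps of length $J$. As $Q_t$ increases within $[0,1]$, each interval contains a time to which Claim 2 applies.

Choose such a time in each of the $r+1$ odd-numbered intervals. Two of these times, $t_1<t_2$, are associated with the same value of $\sigma$. Therefore
$$\mathbb E^*\|u_{t_2}-u_{t_1}\|^2=Q_{t_2}-Q_{t_1}=O(\beta),\qquad 1-\frac{t_1}{t_2}\ge\frac{\varepsilon}{4r+2}.$$

Given $\xi$, the vector $u_{t_2}$ is a symmetric function of $t_2$ independent, identically distributed observations. Conditioning on the first $t_1$ of them retains at most a proportion $t_1/t_2$ of its variance. Indeed, it retains a proportion $\binom{t_1}j/\binom{t_2}j$ at level $j\geq1$ of the Hoeffding decomposition.

Put $w_x=\mathbb E^*[u_{t_2}\mid\xi=x]$ and $\alpha=\mathbb E^*\|u_{t_2}-w_\xi\|^2$. Then
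$$\Big(1-\frac{t_1}{t_2}\Big)\alpha\le\mathbb E^*\big\|u_{t_2}-\mathbb E^*[u_{t_2}\mid\xi,\mathcal D_{t_1}]\big\|^2\le\mathbb E^*\|u_{t_2}-u_{t_1}\|^2 .$$
Thus $\alpha=O(r\beta)$. Also $gw_x=w_{gx}$ and $\sum_xw_x=0$.

Join $x$ and $y$ when $\|w_x-w_y\|^2\le32\alpha/\varepsilon$. This defines an invariant graph. Let $\xi'$ be a fresh sample from the posterior given $\mathcal D_{t_2}$. It has the same joint law with $\mathcal D_{t_2}$ as $\xi$ does, so $\mathbb E^*\|w_\xi-w_{\xi'}\|^2\le4\alpha$. Hence $\xi$ and $\xi'$ lie in the same component with probability at least $1-\varepsilon/8$.

If the graph were disconnected, it would have at least $b$ components, all of the same size. Fano's inequality would then give
$$I(\xi;\mathcal D_{t_2})\ge(1-\varepsilon/8)\ell-\log2.$$
But $I(\xi;\mathcal D_{t_2})\le t_2(h+\eta/2)\le(1-\varepsilon/4)\ell$. So the graph is connected for large $n$.

Graph distance is constant on each orbit of pairs, so the diameter is less than $r$. Since the $w_x$ sum to zero, it follows that $\|w_x\|^2=O(r^2\alpha)$. Consequently
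$$Q_{t_2}=O(r^2\alpha)=O(r^{7/2}\ell^{-1/8})=o(r^{-2}),$$
because $r^{11/2}\le\ell^{0.11}$. Monotonicity of the overlap proves the first assertion. The second follows from (3), the chain rule and the lower bound in Lemma 2.2. ∎

### 3.3 Proofs: from information to survival

*Proof of Theorem 3.1.* Put $t=\lfloor(1-2\varepsilon)\tau\rfloor$, $t'=\lfloor(1-\varepsilon)\tau\rfloor$ and $\kappa=\delta/(4r)$. Call $x,y$ *close* if $\sigma(x,y)\ge\kappa$. Call $x\in U_t$ *heavy* if more than $\mu_t/\ell$ points of $U_t$ are close to it.

We first show that $\mathbb P^*(\xi\text{ is heavy})\to0$. Suppose instead that this probability is at least $\gamma>0$ along a subsequence. If $\xi$ is heavy, let $Y$ be a uniformly chosen point of $U_t$ close to $\xi$. Otherwise let $Y$ be a dummy symbol, and set $v_Y=0$.

Revealing $Y$ gives little information. Comparing its conditional entropies with and without knowledge of $\xi$, we get
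$$I(\xi;Y\mid X_1,\dots,X_t)\le\log2+\log\ell+\mathbb E^*(\log M_t)_+\le\log(2\ell)+\Delta_t+1=o(\ell/r^2).$$
Here we used $\mathbb E^*(\log M_t)_-=\mathbb E[M_t(\log M_t)_-]\le1$ and Proposition 3.4.

On the other hand, $\mathbb E^*\langle v_\xi,v_Y\rangle\ge\gamma\kappa$. By Cauchy–Schwarz, any collection of observations containing $Y$ has overlap at least $\gamma^2\kappa^2$. Applying the upper bound in Lemma 2.2 to each of $X_{t+1},\dots,X_{t'}$ gives
$$I(\xi;X_1,\dots,X_{t'},Y)\le th+o(\ell/r^2)+(t'-t)h\big(1-\delta\gamma^2\kappa^2/2\big)=t'h-\Omega(\ell/r^2).$$
This contradicts $\Delta_{t'}=o(\ell/r^2)$.

Return to the original model, and let $Z$ count the points of $U_t$ that are not heavy. By (2), $\mathbb EZ=(1-o(1))\mu_t$. Close pairs, including diagonal pairs, contribute at most $\mu_t^2/\ell$ to $\mathbb EZ^2$.

Since $tc/(1-c)\le\ell/\delta$, equation (1) bounds the contribution of all other pairs by
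$$\mu_t^2\,\mathbb E\big[e^{\ell\sigma_+/\delta};\ \sigma<\kappa\big]\le\mu_t^2\Big(1+\frac\ell\delta\,e^{\ell/(4r)}\,\mathbb E|\sigma|\Big).$$
By Lemma 2.1, $\mathbb E|\sigma|=O(e^{-\ell/(2r)})$, so this is $(1+o(1))\mu_t^2$. Chebyshev's inequality now gives $Z>0$ whp, and hence $T>t$. As $\varepsilon$ was arbitrary, the theorem follows. ∎

### 3.4 Proofs: approximate block systems

We now use a different planted experiment, in which the observed sets contain the hidden point. Let $\emptyset\ne A\subseteq V$. Give each element of $G$ the mass $n/(|G||A|)$, and call this measure $\nu$. Then $\nu\{g:x\in gA\}=1$ for every $x$.

Choose $\xi$ uniformly. Given $\xi$, choose $g_1,g_2,\dots$ independently and uniformly from $\{g:\xi\in gA\}$. Given $g_1,\dots,g_j$, the point $\xi$ is uniform on $W_j=\bigcap_{i\le j}g_iA$, where $W_0=V$. Thus
$$I_j:=I(\xi;g_1,\dots,g_j)=\mathbb E\log(n/|W_j|).$$

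The next lemma, an inequality in the spirit of Shearer's, shows that strong correlations keep these intersections large.

**Lemma 3.5.** *Let $\mathcal R$ be a reflexive, symmetric, $G$-invariant relation containing a proportion $\theta$ of all pairs. Suppose that $A\subseteq S\subseteq V$, and that every $x\in A$ has at least a proportion $\lambda$ of its $\mathcal R$-neighbours in $S$. Then, for all $L$,*
$$\lambda I_L\le\log(1/\theta)+L\log(2|S|/|A|).$$

*Proof.* Let $\zeta$ be a uniform $\mathcal R$-neighbour of $\xi$, independent of the $g_i$ given $\xi$. Then $I(\xi;\zeta)=\log(1/\theta)$. The function
$$\phi_i(g)=\frac{|W_{i-1}\cap gA|}{2|W_{i-1}|}+\frac{|A|}{2|S|}\mathbf 1[\zeta\in gS]$$
is a probability density with respect to $\nu$, determined by $\zeta,g_1,\dots,g_{i-1}$. The density of $g_i$ given $\xi$ equals $1$ on its support. By non-negativity of relative entropy,
$$\begin{aligned}I(\xi;g_i\mid\zeta,g_1,\dots,g_{i-1})&\le\mathbb E\log\frac1{\phi_i(g_i)}\\&\le\log\frac{2|S|}{|A|}+\mathbb E\Big[\mathbf 1[\zeta\notin g_iS]\log\frac{|W_{i-1}|}{|W_i|}\Big].\end{aligned}$$
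Given $\xi,g_1,\dots,g_i$, the event $\zeta\notin g_iS$ has probability at most $1-\lambda$. So the last expectation is at most $(1-\lambda)(I_i-I_{i-1})$. Sum over $i$ and use $I_L\le I(\xi;\zeta)+I(\xi;g_1,\dots,g_L\mid\zeta)$. ∎

*Proof of Theorem 3.3.* Put $M=\sqrt{\log m}$ and $\omega=(\log M)^{1/6}$. Both tend to infinity.

**Step 1: a set with large intersections.** Let $s'=s/(1-c)=s+o(1)$. By (1) and Chebyshev's inequality, the hypothesis implies that $\mathbb E[n^{s'\sigma_+}-1]$ is bounded away from $0$.

Lemma 2.1 gives $\mathbb E|\sigma|=O(n^{-\delta/2})$. Pairs with $\sigma<\delta/4$ therefore contribute at most $n^{\delta/4}\log n\cdot\mathbb E|\sigma|=o(1)$. Dividing $[\delta/4,1]$ into intervals of length at most $1/\log n$, we find $\rho\ge\delta/4$ such that the relation $\mathcal R=\{\sigma\ge\rho\}$ has density $\theta$ with
$$\log(1/\theta)\le(s\rho+o(1))\log n.$$

For $(x,y)\in\mathcal R$ we have $\mathbb P(y\in X\mid x\in X)=c+(1-c)\sigma(x,y)\ge\rho$. By averaging, there is a $k$-set $S$ whose points have, on average, at least a proportion $\rho$ of their $\mathcal R$-neighbours in $S$. Let $A\subseteq S$ consist of the points for which this proportion is at least $\rho-1/\omega$. Then $|A|\ge k/\omega$, and Lemma 3.5 gives
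$$I_L\le(s+o(1))\log n\qquad\text{whenever }L=O(\log n/\omega^2). \tag{7}$$

**Step 2: a good scale.** The increments $e_j=I_{j+1}-I_j$ are non-negative and sum to at most $\log n$. The sum of $1/j$ over $\log n/M\le j\le\log n/\sqrt M$ is at least $\frac13\log M$ for large $n$. So some $j$ in this range satisfies $je_j\le3\log n/\log M$. Fix this $j$ and put $p=4e_j+2$. Then
$$p=O(M)=o(\log m),\qquad jp=O(\log n/\omega^6).$$

Say that a non-empty set $W$ is *rich for $g$* if $|W\cap gA|\ge e^{-p}|W|$. Define
$$f_x(g)=\mathbb P(W_j\text{ is rich for }g\mid\xi=x).$$
For all $x$ and $g$ we have
$$\int_{\{g:\,x\in gA\}}f_x\,d\nu\ge\frac34,\qquad\int f_x\,d\nu\le e^p,\qquad\sum_{y\in V}f_y(g)\le e^p|A|. \tag{8}$$
Each bound follows from Markov's inequality, using the following facts in turn:

- $\mathbb E\log(|W_j|/|W_{j+1}|)=e_j\le p/4$, and this holds given $\xi=x$ by symmetry;
- $\int|W\cap gA|\,d\nu(g)=|W|$ for every set $W$;
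- $\mathbb E\big[|W_j\cap gA|/|W_j|\big]=\mathbb P(\xi\in gA)=|A|/n$.

**Step 3: the graph.** Define the $G$-invariant pseudometric $d(x,y)=\|f_x-f_y\|_{L^p(\nu)}$. Join $x$ and $y$ if $d(x,y)\le1/\omega$, and put $R=\lfloor\omega/4\rfloor$.

If $y\in B_R(x)$, then $d(x,y)\le1/4$. The first bound in (8) and Hölder's inequality give $\int_{\{g:\,x\in gA\}}f_y\,d\nu\ge1/2$. Summing over such $y$ and using the third bound yields
$$|B_R|\le2e^p|A|\le k\,m^{o(1)}.$$

It remains to bound the degree. Put $K=\lceil p\omega^4\rceil$ and $L=jK$, so that $L=O(\log n/\omega^2)$. Split $g_1,\dots,g_L$ into $K$ batches of size $j$. Let $F(g)$ be the proportion of batches whose intersection $\bigcap g_iA$ is rich for $g$.

Given $\xi=x$, the variable $F(g)$ is an average of $K$ independent indicators of mean $f_x(g)$. The Marcinkiewicz–Zygmund inequality gives, for an absolute constant $C$,
$$\mathbb E\big[|F(g)-f_x(g)|^p\mid\xi=x\big]\le(Cp/K)^{p/2}f_x(g).$$
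Integrating and using the second bound in (8), we obtain
$$\mathbb E\|F-f_\xi\|_{L^p(\nu)}\le e\sqrt{Cp/K}=O(\omega^{-2}).$$

Let $\xi'$ be a fresh uniform point of $W_L$. It has the same joint law with $F$ as $\xi$ does, so $\mathbb E\,d(\xi,\xi')=O(\omega^{-2})$. Thus whp $\xi\in B_1(\xi')$. By data processing and Fano's inequality,
$$\log n-I_L=H(\xi\mid g_1,\dots,g_L)\le H(\xi\mid\xi')\le\log|B_1|+o(\log n).$$
Now (7) gives $|B_1|\ge n^{1-s-o(1)}$. ∎

## 4. Fast coverage

Theorem 3.3 has a converse when the radius grows quickly enough.

**Proposition 4.1.** *Fix $s\in(0,1)$. Suppose that a $G$-invariant graph satisfies $|B_1|\ge n^{1-s}$ and $|B_R|=o(n)$, where $R/\log n\to\infty$. Then $G$ carries a $k$-uniform collector, with $k\le|B_R|$, for which whp $T\le(s+o(1))m\log n$.*

*Proof.* The product of the ratios $|B_{j+2}|/|B_j|$ over even $j\le R-2$ is at most $n$. So one of these ratios is $1+o(1)$. For this $j$, let $X=B_{j+2}(z)$ with $z$ uniform.

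A maximal family of disjoint balls of radius $1$ has at most $n^s$ members, and the concentric balls of radius $2$ cover $V$. Each of the latter lies inside $X$ with probability at least $|B_j|/n=(1-o(1))/m$. A union bound finishes the proof. ∎

For example, take $\mathbb Z_p$ acting on itself, with $p$ prime. Join points at cyclic distance at most $p^{1/3}$, and let $R=\lfloor p^{1/3}\rfloor$. This primitive group carries a fast collector of intervals. So Theorem 3.3 cannot promise exact blocks in general.

## 5. Applications

### 5.1 Covering by random copies

Fix $j$ and $\delta>0$. For $N>2j$, the group $S_N$ acts primitively on $j$-sets, with rank $j+1$. Let $H$ be any $j$-uniform hypergraph on $N$ vertices, of edge density $c\in(0,1-\delta]$. By Corollary 3.2, the number of uniformly random copies of $H$ needed to cover all $j$-sets is whp
$$(1+o(1))\frac{\log\binom Nj}{-\log(1-c)}.$$
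The corollary applies in the same way to random linear images of a family of $j$-dimensional subspaces of $\mathbb F_q^N$, for $N\ge2j$ and any $q$.

### 5.2 Affine groups

**Corollary 5.1.** *Fix a prime $p$ and $\delta>0$. Let $V=\mathbb F_p^d$ and $G=V\rtimes H$ with $H\le\mathrm{GL}_d(p)$, and suppose $k\le n^{1-\delta}$. If $\mathbb P(T\le sm\log n)$ is bounded away from $0$ for a fixed $s\in(0,1)$, then $H$ has an invariant subspace $E$ with*
$$n^{1-s-o(1)}\le|E|\le k\,n^{o(1)}.$$
*In particular, if $H$ is irreducible, then every $G$-invariant collector with $k\le n^{1-\delta}$ is slow.*

Conversely, random cosets of such a subspace cover $V$ whp in at most $(s+o(1))(n/|E|)\log n$ steps. Example 1.2 shows that the last assertion fails if we assume only $k=o(n)$.

*Proof.* We use the polynomial Freiman–Ruzsa theorem [GGMT, Theorem 1.1]. It states that if a non-empty set $A\subseteq\mathbb F_p^d$ satisfies $|A+A|\le K|A|$, then $A$ is covered by $(2K)^{O(p^3)}$ cosets of a subspace of size at most $|A|$.

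Take the graph from Theorem 3.3. Its balls about $0$ are $H$-invariant, and $B_j(0)+B_j(0)=B_{2j}(0)$. Considering radii that are powers of two, we find $j\le R/2$ for which $A=B_j(0)$ satisfies $|A+A|\le n^{o(1)}|A|$. Hence $A$ is covered by $J=n^{o(1)}$ cosets of a subspace $F$ with $|A|/J\le|F|\le|A|$.

For $a\in H$, the set $A=aA$ is also covered by $J$ cosets of $aF$. It is therefore covered by $J^2$ cosets of $F\cap aF$, which gives $|F\cap aF|\ge|F|/J^2$.

It remains to replace $F$ by an invariant subspace; compare the results of Kazhdan and Polishchuk [KP] on almost invariant subspaces. For a subspace $E$, put
$$\Phi(E)=\frac1{|H|}\sum_{a\in H}\big(\dim E+\dim F-2\dim(E\cap aF)\big).$$
Then $\Phi(F)=o(d)$ and $|\dim E-\dim F|\le\Phi(E)$. Since $(E\cap aF)+(E'\cap aF)\subseteq(E+E')\cap aF$, we also have
$$\Phi(E+E')+\Phi(E\cap E')\le\Phi(E)+\Phi(E').$$
The sum $E$ of all minimisers of $\Phi$ is therefore a minimiser. It is $H$-invariant because $\Phi$ is, and $|\dim E-\dim F|=o(d)$. Finally, $|B_1|\le|A|\le|B_R|$ gives the stated bounds. ∎

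Very small groups can satisfy the irreducibility hypothesis. For $d=2\cdot3^i$, multiplication by a primitive $3^{i+1}$-th root of unity acts irreducibly on $\mathbb F_{2^d}$. The resulting affine group has order only $O(n\log n)$.

### 5.3 Simple groups

**Corollary 5.2.** *Every $G$-invariant $k$-uniform collector is slow in each of the following cases.*

1. *$G$ is a finite simple group of Lie type of bounded Lie rank, acting primitively, and $k=o(n)$.*
2. *$V$ is a non-abelian finite simple group, $G=V\times V$ acts by two-sided translation, and $k\le n^{1-\delta}$ for a fixed $\delta>0$.*

*Proof.* If the collector is not slow, then for some fixed $s<1$ the probability $\mathbb P(T\le sm\log n)$ is bounded away from $0$ along a subsequence. In each case we contradict Theorem 3.3.

(1) By Landazuri and Seitz [LaS], every non-trivial irreducible representation of $G$ has degree at least $|G|^\gamma$, where $\gamma>0$ depends only on the Lie rank. Thus $n>D\ge|G|^\gamma\ge n^\gamma$, and Theorem 3.3 applies.

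Fix $x\in V$ and let $A=\{g:gx\in B_1(x)\}$. Then $|A|\ge|G|^{\Omega(1)}$. The set $A$ properly contains the stabiliser of $x$, so it generates $G$ by primitivity.

The product theorem [PS, Theorem 4] (see also [BGT]) states that a generating set satisfies $A^3=G$ or $|A^3|\ge c_0|A|^{1+\varepsilon_0}$, with $c_0,\varepsilon_0>0$ depending only on the Lie rank. Iterating gives $A^C=G$ for a bounded $C$. Since $A^Cx\subseteq B_C(x)$, this contradicts $|B_R|=o(n)$.

(2) Here $A=B_1(1)$ is invariant under conjugation, and $B_j(1)=A^j$. Liebeck and Shalev [LS] proved that a conjugation-invariant set with $|A|>1$ satisfies $A^j=V$ for all $j\ge C\log|V|/\log|A|$, where $C$ is absolute. Since $|A|\ge n^{1-s-o(1)}$, the graph again has bounded diameter. ∎

For primes $p\equiv\pm1\pmod{10}$, the group $\mathrm{PSL}_2(p)$ acts primitively on the cosets of $A_5$. Thus a group of order just $60n$ can force slow coverage for all $k=o(n)$.

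## 6. Concluding remarks

We have not obtained a necessary and sufficient condition for an arbitrary group to carry a fast collector. Under the hypotheses of Theorem 3.3, a radius $R\to\infty$ is necessary, while Proposition 4.1 needs $R/\log n\to\infty$. We have also made no attempt to optimise the exponent $1/50$; Example 1.2 shows that no exponent above $1$ is possible.

**Problem 6.1.**

1. Does Corollary 3.2 hold for primitive groups of rank at most $(\log n)^{1-\varepsilon}$, for every fixed $\varepsilon>0$?
2. If a sequence of primitive groups carries a fast collector with $k\le n^{1-\delta}$, must the groups eventually be affine? By Corollary 5.1, affine examples have unbounded characteristic.
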